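# Exact approximation thresholds for nested lot-sizing with product and ratio costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Teo and Bertsimas observed that randomized power-of-two rounding still works when the lot-sizing objective contains products and ratios of order intervals. We show that on general acyclic networks their bounds are the best that polynomial time algorithms can attain, unless P = NP. For terms of degree at most two, the approximation threshold is $3/(4\ln 2)\approx1.082$ with a variable base period and $5/4$ with a fixed one. If the only additional terms are ratios, it is $2/(e\ln2)\approx 1.0615$ in both models. The classical 98% and 94% bounds become exact thresholds once geometric means of two intervals and their reciprocals are allowed. The lower bounds are reductions from Unique Games, and they rely on the recent proof that this problem is NP-hard.

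## 1 Introduction

We study stationary nested policies for a production system with constant demand. The products form the nodes of a directed acyclic network $(N,A)$, and product $i$ is ordered every $T_i$ time units. An arc $(i,j)$ requires each order of $i$ to coincide with an order of $j$. We write $y'\mid y$ when $y/y'$ is a positive integer.

In the classical model the average cost is the sum of the *standard terms* $K_i/T_i$ and $H_iT_i$. We keep these terms, with $K_i,H_i>0$ for every product, and we also admit terms in which several intervals interact:

$$
(P)\qquad Z=\inf\ G(T)=\sum_t c_t\prod_{r=1}^{k_t}T_{i(t,r)}^{\,a_{t,r}}
$$
$$
T_j\mid T_i\ \text{ if }(i,j)\in A,\qquad T_L\mid T_i\ \text{ for each } i .
$$

The base period $T_L$ is either part of the input (the *fixed base model*) or a variable (the *variable base model*). The coefficients $c_t>0$ and the exponents $a_{t,r}\ne0$ are rational.

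Term $t$ has $k_t$ *slots*, and one product may occupy several of them. The *type* of the term is $(a_{t,1},\dots,a_{t,k_t})$ and its *degree* is $\sum_r|a_{t,r}|$. For instance, $T_iT_j$ and $T_i^2$ have type $(1,1)$, and the *ratio term* $T_i/T_j$ has type $(1,-1)$.

Replacing divisibility by order gives the relaxation

$$
(P_R)\qquad \min\{G(T):\ T_i\ge T_j \text{ if }(i,j)\in A,\ \ T_i\ge T_L\text{ for each } i\}.
$$

It is convex in the variables $\log T_i$. For bounded degree it can be solved within a factor $1+\varepsilon$ in polynomial time. The following guarantees are known for rounding its solution to a power-of-two policy.

1. For standard terms, the loss is at most $1/(\sqrt2\ln2)$ with a variable base and $3/(2\sqrt2)$ with a fixed base (Roundy [13, 14], Maxwell and Muckstadt [9]). These are the 98% and 94% bounds.
2. Teo and Bertsimas [16] (see also [17]) derived both bounds by dependent randomized rounding, and used a stronger relaxation to improve the second to 1.043.
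3. In Theorem 3 of [16] they showed that the same variable base rounding loses at most $3/(4\ln2)$ on squares, products and their reciprocals, and about 1.06 on ratio terms.

The bounds in item 3 come from an algorithm that draws one random number and does not look at the costs when it rounds. In view of item 2, one might expect a stronger relaxation, or multipliers other than powers of two, to improve them. In this paper we show that no polynomial time method does.

We call $\rho$ the *approximation threshold* of a class of instances if, for every $\varepsilon>0$, a policy of cost at most $(\rho+\varepsilon)Z$ can be found in polynomial time, while approximation within $\rho-\varepsilon$ is NP-hard. All our hardness results use the Unique Games Theorem, conjectured by Khot [6] and proved in the recent preprint [11]. Put

$$
\alpha_d=\frac{2^{d/2}-2^{-d/2}}{d\ln 2},\qquad \beta_d=\frac{2^{d/2}+2^{-d/2}}{2}.
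$$

We prove the following for general acyclic networks.

1. For terms of degree at most $d$, where $d\ge1$ is a fixed rational, the threshold is $\alpha_d$ with a variable base and $\beta_d$ with a fixed base. Hardness needs only the additional terms $(T_iT_j)^{\pm d/2}$. In particular, the bound $\alpha_2=3/(4\ln2)$ of [16] is optimal. The thresholds $\alpha_1$ and $\beta_1$ are the 98% and 94% constants, so the improvement to 1.043 does not extend to the terms $(T_iT_j)^{\pm1/2}$ unless P = NP.
2. If all additional terms are ratios, the threshold is $2/(e\ln2)$ in both models.
3. More generally, suppose that no slot carries more than half the degree of its term. Then every gap of $(P_R)$ for such terms, with a variable base, is also a hardness of approximation factor.
4. For power-of-two policies with $p$ geometrically spaced base periods, the bound of [16, Theorem 4] is the threshold when all terms of degree at most one are allowed.

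The upper bounds are those of [16] or simple extensions of them. The lower bounds are our contribution. We know of no earlier inapproximability results for these objectives. The hardness results of Schulz and Telha [15] and of Cohen-Hillel and Yedidsion [2] concern exact optimization in joint replenishment.

Turning a relaxation gap into a reduction from Unique Games is an established method. See Raghavendra [12] and Ene, Vondrák and Wu [4] for soft constraints, and Kumar et al. [8] for hard covering and packing constraints. Bansal and Khot [1] treat precedence constraints under a variant of the conjecture. Our way of combining monotonicity with Friedgut's theorem comes from Dinur and Safra [3] and Khot and Regev [7].

Two further steps are needed here. First, $(P_R)$ has none of the local distributions on which such reductions are built, so we construct them from the rounding algorithm itself (Section 3). Second, divisibility must hold exactly along long paths, even where the unique game is violated. We arrange this by indexing products by trees (Section 4).

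## 2 Randomized rounding with interaction costs

In this section we collect the upper bounds. Let $T$ be feasible for $(P_R)$. Choose the time unit so that $T_L=1$, taking $T_L=\min_iT_i$ in the variable base model, and let $x_i=\log_2T_i$.

Each algorithm below applies one random nondecreasing map to all the $x_i$. The images $X_i$ lie in a single coset of $\mathbb Z$, so the policy $T_i^\circ=2^{X_i}$ is nested.

Throughout the paper $D=d\ln2$, so that $\alpha_d=(2/D)\sinh(D/2)$ and $\beta_d=\cosh(D/2)$.

### 2.1 Terms of bounded degree

**Lemma 1.** *If every term has degree at most $d$, and $E(T_i^\circ/T_i)^{\pm d}\le\rho$ for all $i$ and both signs, then $E\,G(T^\circ)\le\rho\,G(T)$.*

**Proof:** The hypothesis forces $\rho\ge1$. By Hölder's inequality,
$$E\prod_r(T^\circ_{i_r}/T_{i_r})^{a_r}\le\prod_r\rho^{|a_r|/d}\le\rho.\qquad\square$$

Let $\langle x\rangle_s$ denote the point of $s+\mathbb Z$ in $[x-\frac12,x+\frac12)$. Algorithm B below, and Algorithm A for $d=1$, are from [16].

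> **Algorithm A (fixed base):** Draw $Y\in(0,1)$ with distribution function
> $$F(y)=\frac{\sinh (Dy)}{\sinh (Dy)+\sinh (D(1-y))}.$$
> Set $X_i=\lfloor x_i\rfloor+1$ if $Y\le x_i-\lfloor x_i\rfloor$, and $X_i=\lfloor x_i\rfloor$ otherwise.

> **Algorithm B (variable base):** Draw $s$ uniformly from $[0,1)$ and set $X_i=\langle x_i\rangle_s$. Use the shortest resulting interval as the base period.

**Theorem 2.** *If every term has degree at most $d$, the expected costs of Algorithms A and B are at most $\beta_dG(T)$ and $\alpha_dG(T)$ respectively.*

**Proof:** For Algorithm A, let $y=x_i-\lfloor x_i\rfloor$. Since $(1-F(y))\sinh (Dy)=F(y)\sinh (D(1-y))$, both moments $E\,e^{\pm D(X_i-x_i)}$ equal

$$
(1-F(y))\cosh (Dy)+F(y)\cosh (D(1-y))=\frac{\cosh(D/2)}{\cosh (D(y-\frac12))}\le\beta_d .
$$

For Algorithm B, the error $X_i-x_i$ is uniform on $[-\frac12,\frac12)$, so both moments equal $\alpha_d$. Now apply Lemma 1. $\square$

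### 2.2 Ratio terms

> **Algorithm C (either model):** Draw $U$ uniformly from $[0,1)$ and set $X_i=\lfloor x_i+U\rfloor$.

**Theorem 3.** *If all terms are standard terms or ratio terms, the expected cost of Algorithm C is at most $\frac{2}{e\ln2}G(T)$.*

**Proof:** Let $\delta=x_i-x_j$ and $y=\delta-\lfloor\delta\rfloor$. The difference $X_i-X_j$ has mean $\delta$ and takes values in $\{\lfloor\delta\rfloor,\lfloor\delta\rfloor+1\}$. Hence
$$E\,2^{X_i-X_j-\delta}=(1+y)2^{-y}.$$
This is largest at $y_0=1/\ln2-1$, where it equals $2/(e\ln2)$. The standard terms are the cases $x_j=0$ and $x_i=0$. $\square$

**De-randomization.** Algorithms A and C have at most $|N|+1$ possible outputs. For Algorithm B, the range of $s$ splits into at most $|N|+1$ intervals, and the cost is convex in $s$ on each. All three bounds can therefore be attained deterministically, up to $\varepsilon$.

## 3 Recoupling the rounding

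In Algorithm B all slots of a term see the same random shift, so their errors can add up. In this section we let each slot use its own copy of the shift, and we couple the copies so that the errors cancel.

A *recoupling* of an instance consists of:

- feasible policies $T^\omega$, indexed by a finite set $\Omega$, with a common rational base period $b$ (equal to $T_L$ in the fixed base model);
- for each term $t$, a distribution $\mu_t$ on $\Omega^{k_t}$ with rational probabilities and uniform marginals.

Its *value* is

$$
V=\sum_tc_t\ E_{(\omega_1,\dots,\omega_{k_t})\sim\mu_t}\prod_r\big(T^{\omega_r}_{i(t,r)}\big)^{a_{t,r}} .
$$

A recoupling is not a policy, and $V$ may be smaller than $Z$. We call a type *balanced* if $2\max_r|a_r|\le\sum_r|a_r|$. The types $(1,-1)$ and $\pm(d/2,d/2)$ are balanced.

**Lemma 4.** *In the variable base model, let $T$ be feasible for $(P_R)$ and let $\varepsilon>0$. There is a recoupling in which each balanced term contributes at most $1+\varepsilon$ times its value at $T$, and each standard term at most twice its value at $T$.*

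**Proof:** Let $q\ge4$ be a large even integer, $\Omega=\{0,\dots,q-1\}$ and $x_i=\lfloor q\log_2T_i\rfloor/q$. Choose rationals $b_\omega$ with $|\log_2b_\omega-\omega/q|\le1/q$, and set

$$
T_i^\omega=b_\omega\,2^{\langle x_i\rangle_{\omega/q}-\omega/q}.
$$

The exponent is an integer and is nondecreasing in $x_i$, so each $T^\omega$ is nested. The entries of these policies are rational, so they have a common rational base period. Also $|\log_2(T_i^\omega/T_i)|\le\frac12+\frac2q\le1$, which proves the claim for standard terms.

Now consider a balanced term with exponents $a_r$ and products $i_r$. We use the known fact that scaled uniform variables satisfying the balance condition can be coupled to have a constant sum (see Wang and Wang [18]). Explicitly, the numbers $|a_r|$ are the side lengths of a closed, possibly degenerate, polygon. Thus there are vectors $v_r\in\mathbb R^3$ with $\|v_r\|=|a_r|$ and $\sum_rv_r=0$. Let $\xi$ be uniform on the unit sphere and put
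$$U_r=\frac{v_r\cdot\xi}{2a_r}.$$
By Archimedes' theorem on the sphere, each $U_r$ is uniform on $[-\frac12,\frac12]$. Moreover $\sum_ra_rU_r=0$.

Let $\hat U_r=\lfloor qU_r\rfloor/q$ and $\omega_r=q(x_{i_r}+\hat U_r)\bmod q$. Then $\omega_r$ is uniform on $\Omega$, and almost surely $\langle x_{i_r}\rangle_{\omega_r/q}=x_{i_r}+\hat U_r$. Consequently

$$
\big|\log_2(T_{i_r}^{\omega_r}/T_{i_r})-U_r\big|\le 3/q .
$$

On every tuple of positive probability, the term is therefore at most $2^{3\sum_r|a_r|/q}$ times its value at $T$. This factor is at most $1+\varepsilon$ for large $q$.

The distributions on these tuples that have uniform marginals form a nonempty rational polytope. We take one of its vertices as $\mu_t$. For unbalanced terms we take $\mu_t$ uniform. $\square$

## 4 From recouplings to hardness

In this section we build a network in which the value of a recoupling can almost be reached by a true policy when a given formula is satisfiable. When the formula is unsatisfiable, the network is almost as expensive as the original instance.

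**Theorem 5.** *Fix one of the two models, an instance $I$ with optimal value $Z$, a recoupling of $I$ with base period $b$ and value $V$, and $0<\varepsilon<1$. There is a polynomial time map from 3SAT formulas to instances $I'$, using only the term types of $I$, such that:*

1. *if the formula is satisfiable, $I'$ has a policy with base period $b$ and cost at most $V+\varepsilon$;*
2. *otherwise, every feasible policy of $I'$ costs at least $(1-\varepsilon)Z$.*

### 4.1 Two tools

A *unique game* consists of a simple graph without isolated vertices, a label set $[R]=\{1,\dots,R\}$, and permutations $\pi_{uv}=\pi_{vu}^{-1}$ of $[R]$ on the edges. A labeling $\Lambda$ satisfies the edge $uv$ if $\Lambda(v)=\pi_{uv}(\Lambda(u))$. The *value* of the game is the largest fraction of edges that a labeling satisfies.

**Theorem 6** ([11, Theorem 1.1]). *For every $\zeta\in(0,\frac12)$ there are an integer $R$ and a polynomial time reduction from 3SAT to unique games with $R$ labels. Satisfiable formulas give value at least $1-\zeta$, and unsatisfiable formulas give value at most $\zeta$.*

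Let $z\in\Sigma^R$ be a random word with independent, identically distributed letters. For a function $f$ on $\Sigma^R$, define
$$\operatorname{Inf}(f)=\sum_{\ell=1}^R\Pr[f(z)\ne f(z^{(\ell)})],$$
where $z^{(\ell)}$ is obtained by resampling letter $\ell$.

**Theorem 7** (Friedgut [5]; for general alphabets see [10, Section 10.3]). *For all $p_0,B,\gamma>0$ there is an integer $J\geq 1$, independent of $R$, with the following property. Suppose every letter has probability at least $p_0$, and $g:\Sigma^R\to\{-1,1\}$ has $\operatorname{Inf}(g)\le B$. Then some $\tilde g:\Sigma^R\to\{-1,1\}$ depends on at most $J$ coordinates and satisfies $\Pr[g\ne\tilde g]\le\gamma$.*

### 4.2 The construction

**Constants.** Let $\sigma=\sum_tk_t$ and $c=\min_i\min(K_i,H_i)$. Let $M$ be the least common multiple of all the $T_i^\omega$. Let $C$ be an upper bound on the objective of $I$ when every slot is given its own value in $[b,M]$. Choose, in this order:

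- $\gamma=\varepsilon/(31\sigma)$;
- an integer $L\ge1$ with $Z\le c\gamma2^L$, and $W=2L+2$;
- an integer $m\geq 1$ with $(2W+1)/(m+1)\le\gamma$;
- a rational $\eta\in(0,\frac14]$ with $2\eta C\le\varepsilon/2$;
- $J$ from Theorem 7, with $p_0=\min(\eta,1/(2|\Omega|))$ and $B=2W/(\eta\gamma)$;
- $\zeta\in(0,\frac12)$ with $J^2\zeta\le\gamma$ and $2^m\zeta C\le\varepsilon/2$.

Apply Theorem 6 with this $\zeta$ to turn the formula into a unique game.

**Trees.** A *tree of height* $0$ is a vertex of the game, and is its own root. A *tree of height* $h+1$ is a pair $\tau=(\tau_1,\tau_2)$ of trees of height $h$ whose roots $u,v$ are adjacent. Its root is $u$, and its edges are $uv$ together with the edges of $\tau_1$ and $\tau_2$. Vertices and edges may repeat. A tree of height $h$ has $2^h-1$ edges, counted with multiplicity.

To draw a tree of height $h+1$ *at* $u$, choose a uniform neighbor $v$, and then draw independent trees of height $h$ at $u$ and at $v$. A *random tree* is drawn at a root chosen with probability proportional to its degree. The pair $(u,v)$ is then a uniform oriented edge. Hence both halves of a random tree are random trees, and by induction each of its edges is uniformly distributed.

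**Words.** Let $\Sigma=\Omega\cup\{\bot\}$. For $z\in\Sigma^R$, let $z^{\ell\leftarrow \omega}$ be $z$ with letter $\ell$ replaced by $\omega$. For an oriented edge $(u,v)$, define the word $z^{uv}$ by $(z^{uv})_{\pi_{uv}(\ell)}=z_\ell$.

Let $\nu_\theta$ be the law of a word with independent letters, each equal to $\bot$ with probability $\theta$ and otherwise uniform on $\Omega$. The map $z\mapsto z^{uv}$ preserves $\nu_\theta$.

**The network.** The instance $I'$ has a product $(i,\tau,z)$ for every $i\in N$, every tree $\tau$ of height at most $m$, and every $z\in\Sigma^R$. In the fixed base model it keeps the base period of $I$. Its arcs impose

$$
T(j,\tau,z)\mid T(i,\tau,z)\qquad\text{for }(i,j)\in A,\tag{1}
$$
$$
T(i,\tau,z^{\ell\leftarrow\bot})\mid T(i,\tau,z)\qquad\text{for }z_\ell\ne\bot,\tag{2}
$$
$$
T(i,\tau_1,z)\mid T(i,\tau,z),\qquad T(i,\tau_2,z^{uv})\mid T(i,\tau,z),\tag{3}
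$$

where in (3) $\tau=(\tau_1,\tau_2)$ and $u,v$ are the roots of the two halves. Each arc lowers the height, or keeps the tree and adds a $\bot$, or keeps the tree and the word and follows an arc of $I$. The network is therefore acyclic.

**The objective.** Draw $h$ uniformly from $\{0,\dots,m\}$, a random tree $\tau$ of height $h$, and an independent $\theta$ uniform on $[\eta,2\eta]$.

For each term $t$, draw words $z^{t,1},\dots,z^{t,k_t}$, treating the coordinates independently. In each coordinate, all $k_t$ letters are $\bot$ with probability $\theta$, and otherwise they are drawn from $\mu_t$. Given $\theta$, each of these words has law $\nu_\theta$. Define

$$
G'(T)=E\sum_tc_t\prod_rT\big(i(t,r),\tau,z^{t,r}\big)^{a_{t,r}}.\tag{4}
$$

Expanding the expectation gives terms of the same types as in $I$, with rational coefficients. Every product receives both standard terms with positive coefficients. Since $I$, $\Omega$, $m$ and $R$ are fixed, $I'$ can be written down in polynomial time.

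### 4.3 The satisfiable case

**Lemma 8.** *If the game has value at least $1-\zeta$, then $I'$ has a policy with base period $b$ and cost at most $V+\varepsilon$.*

**Proof:** Let $\Lambda$ be an optimal labeling, and call a tree *good* if $\Lambda$ satisfies all its edges. Put $T_i^\bot=b$. For a tree $\tau$ with root $u$, set

$$
T(i,\tau,z)=\begin{cases}T_i^{\omega}\ \text{ with }\omega=z_{\Lambda(u)}&\text{if $\tau$ is good,}\\ M&\text{otherwise.}\end{cases}
$$

Every interval is a multiple of $b$ and a divisor of $M$. So (1)–(3) hold when $\tau$ is not good.

Suppose $\tau$ is good. Then (1) holds because each $T^\omega$ is nested, and (2) holds because $b\mid T_i^\omega$. Both halves of $\tau$ are good and $(z^{uv})_{\Lambda(v)}=z_{\Lambda(u)}$, so (3) holds with equality.

A random tree fails to be good with probability at most $2^m\zeta$. For a good tree, the letters of a term in coordinate $\Lambda(u)$ are all $\bot$ with probability at most $2\eta$, and otherwise have law $\mu_t$. Hence
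$$G'(T)\le V+(2\eta+2^m\zeta)C\le V+\varepsilon.\qquad\square$$

### 4.4 The unsatisfiable case

Assume now that the game has value at most $\zeta$, and let $T$ be feasible for $I'$. We may assume $G'(T)\le Z$. We will show that $T(i,\tau,z)$ hardly depends on $z$, which makes the couplings $\mu_t$ useless.

Fix $i\in N$. Unless stated otherwise, $h,\tau,\theta$ are distributed as in (4) and $z\sim\nu_\theta$. The standard terms of product $i$ and Markov's inequality give

$$
\Pr\big[\,|\log_2T(i,\tau,z)|>L\,\big]\le \frac{Z}{c2^L}\le\gamma.\tag{5}
$$

For $y>0$, let $[y]=y$ if $|\log_2y|\le L$, and let $[y]$ be a special symbol $*$ otherwise. Let $\psi(y)$ be $\log_2y$ truncated to $[-L-1,L+1]$, an interval of length $W$. Then

$$
y'\mid y\quad\Longrightarrow\quad\mathbf 1\big\{[y]\ne[y']\big\}\le\psi(y)-\psi(y').\tag{6}
$$

Indeed, the right side is nonnegative. If $[y]\ne[y']$, then $y\ge2y'$ and one of the two logarithms lies in $[-L,L]$, so the right side is at least 1.

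Write $f_\tau(z)=[T(i,\tau,z)]$.

**Lemma 9.** *Let $(u,v)$ be a uniform oriented edge, and let $\tau_1,\tau_2$ be independent trees of height $h$ drawn at $u$ and $v$. Then $\Pr[f_{\tau_1}(z)\ne f_{\tau_2}(z^{uv})]\le\gamma$.*

**Proof:** Let $e_h$ be the mean of $\psi(T(i,\tau,z))$, given that the height is $h$. For $h<m$, the pair $\tau=(\tau_1,\tau_2)$ is a random tree of height $h+1$. By (3) and (6), each of $f_{\tau_1}(z)$ and $f_{\tau_2}(z^{uv})$ differs from $f_\tau(z)$ with probability at most $e_{h+1}-e_h$. These increments sum to at most $W$. We use the bound 1 for $h=m$ and average over $h$, which gives $(2W+1)/(m+1)\le\gamma$. $\square$

**Lemma 10.** *Let $\operatorname{Inf}_\theta$ denote influence under $\nu_\theta$. For every tree $\tau$ of height at most $m$, $E_\theta\operatorname{Inf}_\theta(f_\tau)\le2W/\eta$.*

**Proof:** Let $\Psi(\theta)=E_{z\sim\nu_\theta}\psi(T(i,\tau,z))$, and let $\omega$ be uniform on $\Omega$. Differentiating one coordinate at a time, and then using (2) and (6), we get

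$$
\begin{aligned}
-\Psi'(\theta)&=\sum_\ell E\big[\psi(T(i,\tau,z^{\ell\leftarrow\omega}))-\psi(T(i,\tau,z^{\ell\leftarrow\bot}))\big]\\
&\ge\sum_\ell\Pr\big[f_\tau(z^{\ell\leftarrow\omega})\ne f_\tau(z^{\ell\leftarrow\bot})\big]\\
&\ge\sum_\ell\Pr\big[f_\tau(z)\ne f_\tau(z^{\ell\leftarrow\bot})\big]\ \ge\ \tfrac12\operatorname{Inf}_\theta(f_\tau).
\end{aligned}
$$

The last step holds because $z$ and $z^{(\ell)}$ become the same word when letter $\ell$ is replaced by $\bot$. Integrate over $[\eta,2\eta]$ and use $\Psi(\eta)-\Psi(2\eta)\le W$. $\square$

**Lemma 11.** *If $z,z'\sim\nu_\theta$ are independent given $\theta$, then $\Pr[f_\tau(z)\ne f_\tau(z')]\le30\gamma$.*

**Proof:** Let $\chi$ assign independent uniform signs to the finitely many values of the functions $f_\tau$. Put $g_\tau=\chi\circ f_\tau$, so that $\operatorname{Inf}_\theta(g_\tau)\le\operatorname{Inf}_\theta(f_\tau)$.

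For each $(\tau,\theta,\chi)$ we define a function $\tilde g_\tau$ that depends only on a set $Q_\tau$ of at most $J$ coordinates. If $\operatorname{Inf}_\theta(f_\tau)\le B$, we take an approximation of $g_\tau$ from Theorem 7, say the first one in a fixed order. Otherwise we take $\tilde g_\tau=1$ and $Q_\tau=\emptyset$. By Lemma 10 the second case has probability at most $\gamma$. Therefore

$$
\Pr[g_\tau(z)\ne\tilde g_\tau(z)]\le2\gamma.\tag{7}
$$

In the experiment of Lemma 9, it follows that

$$
\Pr[\tilde g_{\tau_1}(z)\ne\tilde g_{\tau_2}(z^{uv})]\le5\gamma.\tag{8}
$$

Let $\mathcal E$ be the event that $\pi_{uv}(Q_{\tau_1})$ meets $Q_{\tau_2}$. To bound its probability, fix $h,\theta,\chi$ and label the game at random. Each vertex independently draws a tree $\tau$ of height $h$ at itself. It then takes a uniform label from $Q_\tau$, or an arbitrary label if $Q_\tau$ is empty. The expected fraction of satisfied edges is at least $\Pr[\mathcal E\mid h,\theta,\chi]/J^2$. Hence $\Pr[\mathcal E]\le J^2\zeta\le\gamma$.

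Now condition on everything except $z$ and $z'$, and suppose $\mathcal E$ fails. Then $\tilde g_{\tau_1}(z)$ and $\tilde g_{\tau_2}(z^{uv})$ depend on disjoint coordinates of $z$, so they are independent. Their joint law is therefore unchanged when $\tilde g_{\tau_1}(z)$ is replaced by $\tilde g_{\tau_1}(z')$. The triangle inequality gives, conditionally,

$$
\Pr[\tilde g_{\tau_1}(z)\ne\tilde g_{\tau_1}(z')]\le2\Pr[\tilde g_{\tau_1}(z)\ne\tilde g_{\tau_2}(z^{uv})].
$$

Recall that $\tau_1$ has the law of $\tau$. Averaging and using (8), we obtain $\Pr[\tilde g_\tau(z)\ne\tilde g_\tau(z')]\le\gamma+10\gamma$. By (7), $\Pr[g_\tau(z)\ne g_\tau(z')]\le15\gamma$. Finally, $\chi$ separates two distinct values with probability $\frac12$, and the lemma follows. $\square$

**Proof of Theorem 5:** Part 1 is Lemma 8. For part 2, extend the experiment in (4) by one more word $z\sim\nu_\theta$, independent of the others given $\theta$. Put $S_i=T(i,\tau,z)$. By (1), $S$ is a feasible policy of $I$ with the same base period as $T$. Thus $G(S)\ge Z$ for every outcome.

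By Lemma 11 and (5), each slot satisfies $T(i(t,r),\tau,z^{t,r})=S_{i(t,r)}$ with probability at least $1-31\gamma$. So with probability at least $1-31\sigma\gamma=1-\varepsilon$, this holds for all slots at once. The sum inside (4) then equals $G(S)$. Since that sum is always nonnegative, $G'(T)\ge(1-\varepsilon)Z$. $\square$

## 5 The approximation thresholds

In this section we match the bounds of Section 2. We first combine Lemma 4 with Theorem 5.

**Theorem 12.** *Let $G_0$ be a sum of balanced terms, with positive real coefficients, on an acyclic network. Suppose $T>0$ satisfies $T_i\ge T_j$ on all arcs, and $G_0(S)\ge\rho\,G_0(T)$ for every nested policy $S$, whatever its base period. Then in both models it is NP-hard to approximate $(P)$ within any constant less than $\rho$. This holds even if all nonstandard terms have types that occur in $G_0$.*

**Proof:** Normalize so that $G_0(T)=1$. Round the coefficients up to rationals, losing a factor of at most $1+\varepsilon$. Add standard terms whose total value at $T$ is at most $\varepsilon$. In the variable base model, the resulting instance has $Z\ge\rho$. By Lemma 4 it has a recoupling with $V\le(1+\varepsilon)^2+2\varepsilon$.

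Theorem 5 gives a hardness factor of $(1-\varepsilon)Z/(V+\varepsilon)$. For small $\varepsilon$ this exceeds any given constant below $\rho$. The cheap policy has base period $b$, while the lower bound holds for every base period. Setting $T_L=b$ therefore proves the claim for the fixed base model as well. $\square$

### 5.1 Terms of bounded degree

**Theorem 13.** *Let $d\ge1$ be rational. In the variable base model with terms of degree at most $d$, the approximation threshold is $\alpha_d$. Hardness holds even if all nonstandard terms have type $\pm(d/2,d/2)$.*

**Proof:** Theorem 2 gives the upper bound. For the lower bound, take a series system with products $1,\dots,n^2$ and constraints $T_i\mid T_{i+1}$. Let

$$
G_0(T)=\frac1{n^2}\sum_{i=1}^{n^2}\cosh\big(D(\log_2T_i-i/n)\big).
$$

Each summand consists of two terms, of types $\pm(d/2,d/2)$, with product $i$ in both slots. At $T_i=2^{i/n}$ we have $G_0=1$.

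In a nested policy $S$, distinct values of $\log_2S_i$ are at least 1 apart. At most $n+2$ of them lie in $[-\frac12,n+\frac12]$. For $0\le u\le\frac12$, the number of products with $|\log_2S_i-i/n|\le u$ is thus at most
$$(n+2)(2un+1)\le n^2(2u+5/n).$$
It follows that

$$
G_0(S)\ge1+\int_0^{1/2}D\sinh(Du)\Big(1-2u-\frac5n\Big)du=\alpha_d-\frac{5(\beta_d-1)}n .
$$

Apply Theorem 12 with $n$ large. $\square$

**Theorem 14.** *Let $d\ge1$ be rational. In the fixed base model with terms of degree at most $d$, the approximation threshold is $\beta_d$. Hardness holds even if all nonstandard terms have type $\pm(d/2,d/2)$.*

**Proof:** Theorem 2 gives the upper bound. For the lower bound, take one product, $T_L=1$, and the cost $\cosh(D(\log_2T-\frac12))$, written as two terms with two slots each. Every positive integer $T$ costs at least $\beta_d$.

Recouple the policies $T=1$ and $T=2$ by giving the two slots the values $(1,2)$ or $(2,1)$ with equal probability. The product of the slots is always 2, so $V=1$. Rounding the coefficients up to rationals and adding small standard terms preserves $Z\ge\beta_d$ and raises $V$ arbitrarily little. Apply Theorem 5. $\square$

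### 5.2 Ratio terms

**Theorem 15.** *If all nonstandard terms are ratio terms, the approximation threshold is $2/(e\ln2)$ in both models.*

**Proof:** Theorem 3 gives the upper bound. Let $y_0=1/\ln2-1$. Take products $0,\dots,n$ with constraints $T_{i-1}\mid T_i$, and let

$$
G_0(T)=2^{-y_0}\sum_{i=1}^n\frac{T_i}{T_{i-1}}+2^{ny_0}\frac{T_0}{T_n}.
$$

At $T_i=2^{iy_0}$ we have $G_0=n+1$. For a nested policy $S$, put $w=ny_0-\log_2(S_n/S_0)$. Every positive integer $k$ satisfies $k\ge1+\log_2k$, and $2^w\ge\max(w,0)$. Hence

$$
G_0(S)\ge2^{-y_0}(n+ny_0-w)+2^w\ge n(1+y_0)2^{-y_0}=\frac{2n}{e\ln2}.
$$

Apply Theorem 12 with $n$ large. $\square$

## 6 Extensions

Teo and Bertsimas [16, Theorem 4] interpolate between the 94% and 98% bounds by allowing $p$ geometrically spaced base periods. Let $(P_p)$ be the problem of finding the best nested policy of the form $T_i=2^{j/p+n_i}$, where the $n_i$ are integers and $j\in\{0,\dots,p-1\}$ is common to all products. Approximation is now measured against the best such policy. Put

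$$
\rho_{d,p}=\frac{\sinh(D/2)}{p\tanh(D/(2p))}.
$$

For $d=1$ this is their constant $(2^{1/p}+1)/\big(2\sqrt2\,p\,(2^{1/p}-1)\big)$.

**Theorem 16.** *Fix an integer $p\ge1$ and a rational $d\ge1$. The approximation threshold of $(P_p)$ with terms of degree at most $d$ is $\rho_{d,p}$. Hardness holds for terms with at most $2p$ slots.*

**Proof:** For the upper bound, start from a solution $T$ of the variable base relaxation. First round $\log_2T_i$ to a point $X_i'$ of the grid $\frac{p-1}{2p}+\frac1p\mathbb Z$. To do so, use Algorithm A rescaled to this grid, with $D/p$ in place of $D$. Both moments in Lemma 1 are then at most $\cosh(D/(2p))$.

Next draw an independent uniform $j$ and set $X_i=\langle X_i'\rangle_{j/p}$. Given $X_i'$, the error $X_i-X_i'$ is uniform on $p$ points that have spacing $1/p$ and are symmetric about 0. This multiplies both moments by $\sinh(D/2)/(p\sinh(D/(2p)))$. Lemma 1 gives the factor $\rho_{d,p}$. There are at most $p(|N|+1)$ outputs, so we can enumerate them.

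For the lower bound, take products $0,\dots,p-1$ with no arcs. Let $y_i$ be the fractional part of $\frac12+\frac ip$, and use the cost
$$\frac1p\sum_i\cosh\big(D(\log_2T_i-y_i)\big).$$
Write each summand as two terms with $2p$ slots each, one with all exponents $d/(2p)$ and one with all exponents $-d/(2p)$. For every $j$, the distances from the $y_i$ to $j/p+\mathbb Z$ are the numbers $|k/p-\frac12|$, $0\le k<p$. So every policy costs at least

$$
\frac1p\sum_{k=0}^{p-1}\cosh\Big(D\Big(\frac kp-\frac12\Big)\Big)=\rho_{d,p}.
$$

Let $\Omega=\{1,\dots,2p\}$ and $b=1$. Set $T_i^\omega=2$ if $\omega\le2py_i$, and $T_i^\omega=1$ otherwise. Let each $\mu_t$ be the law of a uniform random ordering of $\Omega$. Since $2py_i$ is an integer, the slots of a term for product $i$ always have geometric mean $2^{y_i}$. Hence $V=1$. Adjust the coefficients and add standard terms as in Theorem 14.

The proof of Theorem 5 applies to $(P_p)$. The policy of Lemma 8 uses only the intervals 1 and 2, so it is feasible. In the unsatisfiable case, the policy $S$ inherits the required form from $T$. $\square$

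Our method gives no lower bound when all terms are standard. Such terms have one slot, so the value of a recoupling is an average of policy costs, and $V\ge Z$. In the fixed base model the interaction terms are essential: the bound 1.043 of [16] for standard terms lies below the threshold $\beta_1\approx1.0607$ of Theorem 14.
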